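# Weighted Consensus with Signed Interactions: Universality of the Feasible Objective Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In weighted consensus, agents that communicate over a digraph must converge to a prescribed weighted average of their initial states, called the objective map. Chen, Belabbas and Başar showed that, for non-negative interaction weights, feasibility of an objective map is decided by a connectivity test on its support. They asked what happens when the interaction weights may be negative. Their test remains valid for objective maps that give every agent a positive weight. We show that it fails completely once some agents have weight zero. Every open semialgebraic subset of a cube is, for a suitable strongly connected digraph, an affine section of the set of feasible non-negative objective maps with a fixed support, and no other subsets occur. Moreover, deciding feasibility is complete for the existential theory of the reals. Finally, we construct feasible objective maps on $n$ agents for which every implementation with entries bounded by one has convergence rate at most $2^{-2^{n^c}}$, for a constant $c>0$.

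## I. Introduction

In distributed sensing, rendezvous and opinion dynamics, the agents of a network often have to agree on an average in which some of them count more than others, and some only pass on information. Chen, Belabbas and Başar [1] determined which weighted averages can be computed over a given digraph when each agent is attracted by its neighbors. They left open the same question for interaction weights of arbitrary sign. We study that question here.

Negative weights have been investigated as a means of accelerating averaging [2], and as perturbations that may destroy consensus ([3], [4]). Our question is closer to the existence problems of structured control. These include stability of sparse matrix spaces [5], for which the standard sufficient condition is NP-complete to test [6], and static output feedback. Stabilization by static output feedback was shown to be NP-hard with bounded gains in [7], and recently with unrestricted gains ([8], [9]). The paper [9] also gives plants whose stabilizing gains cannot be written down in polynomial time. These results on output feedback do not apply directly to weighted consensus, where there is no plant to design and no interaction weight is prescribed. The only data are a digraph and an average.

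The model is the following. Let $G=(V,E)$ be a digraph with $V=\{1,\dots,n\}$. Agent $i$ observes agent $j$ if $i\to j\in E$, and the states evolve according to
$$\dot x_i=\sum_{j:\,i\to j\in E}a_{ij}\,(x_j-x_i),\qquad a_{ij}\in\mathbb R. \tag{1}$$
We take the states to be scalars, since the coordinates of vector states evolve independently. The objective map is $x\mapsto w^\top x$, where the entries of $w$ sum to one. We ask whether the $a_{ij}$ can be chosen so that every $x_i(t)$ tends to $w^\top x(0)$, for all initial conditions.

Signs help even if $w\ge0$. For instance, the system
$$\dot x_1=x_4-x_3,\quad \dot x_2=x_3-x_4,\quad \dot x_3=x_1-x_3,\quad \dot x_4=x_2-x_4$$
is of the form (1). It conserves $x_1+x_2$ and has characteristic polynomial $s(s+1)(s^2+s+2)$, so it computes the average of agents 1 and 2. These two agents do not observe each other, and by [1] non-negative weights cannot compute their average. One might therefore hope for a more generous graphical criterion.

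We show that feasibility is not determined by the digraph and the support of $w$. With both fixed, it can be an arbitrary open semialgebraic condition on some of the entries of $w\geq 0$. This is a universality theorem in the spirit of Mnëv [10]. The same construction determines the computational complexity of the problem, and gives an unconditional, doubly exponential lower bound on the convergence time.

Section II contains the definitions and the main results. In Section III we construct the digraphs and prove the universality and complexity theorems. Section IV treats convergence rates, and Section V concludes. An interpolation lemma is proved in the Appendix.

## II. Definitions, Problem Reformulation and the Main Theorems

### A. Background and Notation

All digraphs are simple, and in particular have no self-loops. We write $e_i$ for the standard basis vectors and $\mathbf 1$ for the vector of ones. As in [1], $\operatorname{Sp}[V]$ is the unit simplex in $\mathbb R^n$, $V_w$ is the support of $w$, and $\operatorname{Sp}(V')$ is the open face consisting of the $w\in\operatorname{Sp}[V]$ with $V_w=V'$.

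Let $\mathbb A^\pm_G$ be the space of real $n\times n$ matrices $A$ with $A\mathbf 1=0$ and with $a_{ij}=0$ whenever $i\ne j$ and $i\to j\notin E$. System (1) is $\dot x=Ax$ with $A\in\mathbb A_G^\pm$.

**Definition 1 (Signed Feasible Dynamics).** Let $\mathbf 1^\top w=1$. A matrix $A\in\mathbb A^\pm_G$ is **$w$-feasible** if $e^{At}\to\mathbf 1w^\top$ as $t\to\infty$. We denote by $W^\pm$ the set of $w$ for which such a matrix exists. We denote by $W$ the set of $w$ for which one exists with non-negative off-diagonal entries.

A polynomial or a matrix is *Hurwitz* if its roots, respectively its eigenvalues, have negative real parts. Put
$$\chi_A(s):=\det(sI-A)/s .$$
Then $A$ is $w$-feasible if and only if $A^\top w=0$ and $\chi_A$ is Hurwitz. The characteristic polynomial of $A-\mathbf 1w^\top$ is $(s+1)\chi_A(s)$, so the second condition says that this matrix is Hurwitz. The coefficients of a nonconstant real Hurwitz polynomial $\chi$ all have the same sign, and hence
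$$\chi(\sigma)/\chi(0)>1\qquad\text{for all }\sigma>0. \tag{2}$$

A subset of $V$ is *relevant* if it induces a strongly connected subgraph and can be reached from every vertex. The main theorem of [1] states that, for a rooted digraph, $W$ is the union of the faces $\operatorname{Sp}(V')$ with $V'$ relevant. Each open face thus lies entirely inside or entirely outside $W$.

A set is *semialgebraic* if it is defined by a finite Boolean combination of real polynomial inequalities. The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the solvability of such a combination with integer coefficients. It contains NP.

### B. Main Results

We first record what remains true of $W^\pm$.

**Proposition 1.** *Let $G$ be a digraph.*

1. *A vector $w\in\operatorname{Sp}(V)$ lies in $W^\pm$ if and only if it lies in $W$, that is, if and only if $G$ is strongly connected.*
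2. *For every $V'\subseteq V$, the set $W^\pm\cap\operatorname{Sp}(V')$ is semialgebraic and open in $\operatorname{Sp}(V')$.*

*Proof.* If $G$ is not strongly connected, some nonempty proper subset of $V$ has no outgoing edge. The states of its agents do not depend on the other initial states, so every $w\in W^\pm$ vanishes outside this subset. If $G$ is strongly connected, then $\operatorname{Sp}(V)\subseteq W$ by [1].

The set in part 2 is semialgebraic by the Tarski–Seidenberg theorem. Let $A$ be $w$-feasible, and let $w'\in\operatorname{Sp}(V')$ be close to $w\in\operatorname{Sp}(V')$. Multiply row $i$ of $A$ by $w_i/w_i'$ for each $i\in V'$. The resulting matrix $A'$ is close to $A$ and satisfies $A'^\top w'=0$, so it is $w'$-feasible. ∎

The main theorem says that part 2 is the only restriction on sections of $W^\pm$ within a face.

**Theorem 2.** *For a set $U\subseteq(0,1)^d$, the following are equivalent.*

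1. *$U$ is open and semialgebraic.*
2. *There are a strongly connected digraph $G$ on $n>d$ vertices, a vector $w^0\in\operatorname{Sp}[V]$ and a number $\epsilon>0$ such that the vectors*
$$w(u)=w^0+\epsilon\sum_{i=1}^d u_i\,(e_i-e_n),\qquad u\in(0,1)^d, \tag{3}$$
*lie in one open face of $\operatorname{Sp}[V]$, and $w(u)\in W^\pm$ if and only if $u\in U$.*

**Theorem 3.** *Given a digraph $G$ and a rational vector $w$ written in binary, deciding whether $w\in W^\pm$ is $\exists\mathbb R$-complete. It remains so for strongly connected $G$ and $w\in\operatorname{Sp}[V]$.*

Thus membership in $W^\pm$ is NP-hard, and it has no efficiently verifiable certificates unless $\mathrm{NP}=\exists\mathbb R$.

For $n\geq2$, define the *rate* of a $w$-feasible matrix by
$$\operatorname{rate}(A):=\frac{\min\{-\operatorname{Re}\lambda\mid\chi_A(\lambda)=0\}}{\max_{i,j}|a_{ij}|}.$$
Let $w_{\min}$ be the smallest positive entry of $w$.

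**Theorem 4.**

1. *If $n\geq 2$ and $w\in W$, then some $w$-feasible matrix with non-negative off-diagonal entries has rate at least $w_{\min}/(2n^3)$.*
2. *There is a constant $c>0$ with the following property. For infinitely many $n$, there are a strongly connected digraph on $n$ vertices and a rational $w\in W^\pm\cap\operatorname{Sp}[V]$ with $w_{\min}\ge2^{-n^2}$, such that every $w$-feasible matrix has rate at most $2^{-2^{n^c}}$.*

Theorems 2 and 3 also hold for discrete-time dynamics $x(t+1)=\bar Ax(t)$ with signed weights and a self-loop at each vertex. Indeed, as in [1], the maps $A\mapsto I+\epsilon A$ for small $\epsilon>0$ and $\bar A\mapsto\bar A-I$ show that the feasible objective maps are the same.

The next section proceeds as follows. In Section III-A we introduce digraphs on which conservation of $w^\top x$ fixes the dynamics of all agents of positive weight, up to one scalar. Stability then forces certain determinants to exceed one. In Section III-B we prove a converse by interpolation. In Section III-C we encode polynomial inequalities in these determinants, and Section III-D combines the results.

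## III. Alternating Rings, Interpolation and Polynomial Inequalities

### A. On Alternating Rings

The construction uses the fact that real unstable poles impose interpolation conditions on a closed loop, which goes back at least to Youla, Bongiorno and Lu [11]. Assigning different constraints to different frequencies is also a feature of [8] and [9]. There the constraints are separated approximately, whereas here they are separated exactly.

**Definition 2 (Alternating Ring).** The data of an alternating ring are:

- a digraph $\Gamma$ on a set of **stages** $\{1,\dots,k\}$, where $k\ge2$ and indices are read modulo $k$;
- a finite set $\Sigma\subset(0,\infty)$ of **tests**, and for each stage $t$ a nonempty set $T_t\subseteq\Sigma$;
- for each stage $t$, a finite set of positive **private poles**, these sets being disjoint from each other and from $\Sigma$.

The **poles** of stage $t$ are the tests together with its private poles. List them as $\rho_{t,1},\dots,\rho_{t,K_t}$, starting with the elements of $T_t$. Let $r-3$ be the total number of distinct poles. Choose $B\ge1$ such that all poles lie in $[1/B,B]$, and set
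$$D=2k^2r^2,\qquad L_t=D-K_t-2,\qquad n=kD,\qquad M=(2B+2)^n .$$

The digraph $G$ has $D$ vertices for each stage $t$: a **relay** $z_t$, a vertex $y_t$, and vertices $f_{t,1},\dots,f_{t,L_t}$ and $g_{t,1},\dots,g_{t,K_t}$. We put $f_{t,0}=g_{t,0}=z_t$, and call $g_{t,|T_t|}$ the **tap** of stage $t$. There are three kinds of edges.

- *Forward edges:* $f_{t,i}\to f_{t,i-1}$ for $i\ge1$, and $y_t\to f_{t-1,L_{t-1}}$.
- *Backward edges:* $g_{t,i}\to g_{t,i-1}$ for $i\ge1$, and $y_t\to g_{t,K_t}$.
- *Relay edges:* from $z_t$ to $y_t$, to every vertex $f_{t',i}\ne z_t$ with $0\le i<L_{t'}$, and to the tap of $t'$ whenever $t\to t'$ is an edge of $\Gamma$.

The vector $Mw$ has entry $0$ at $z_t$, entry $1$ at $f_{t,i}$ and entry $1/\rho_{t,i}$ at $g_{t,i}$ for $i\geq1$, and entry $\mu_t$ at $y_t$. Here $\mu_t=1$ for $t\ge2$, and $\mu_1$ is chosen so that $\mathbf 1^\top w=1$.

The digraph $G$ is strongly connected. Also $\mu_1\ge M-nB\ge1$, so $w\in\operatorname{Sp}[V]$. Define
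$$P_t(s)=(1+s)^{L_t},\qquad Q_t(s)=\prod_{i\ge1}\Big(1-\frac{s}{\rho_{t,i}}\Big),\qquad R_t(s)=\prod_{i>|T_t|}\Big(1-\frac{s}{\rho_{t,i}}\Big).$$
At a test $\sigma$, we have $R_t(\sigma)\neq0$ exactly when $\sigma\in T_t$. Let $P,Q,R,\mu$ be the diagonal matrices with entries $P_t,Q_t,R_t,\mu_t$. Since $\sum_t L_t<n$ and $\sum_t K_t<n$, the choice of $M$ gives
$$0<\det P(\sigma)/\sigma\le M\quad(\sigma\in\Sigma),\qquad 0<2^n\det Q(-1)<M. \tag{4}$$

Let $\mathbb X_\Gamma$ be the space of real $k\times k$ matrices $X$ with $X_{tt'}=0$ unless $t\to t'$ is an edge of $\Gamma$, and put
$$\Delta_X(\sigma):=\det\big(I-\sigma XR(\sigma)\big).$$
For $A\in\mathbb A_G^\pm$, let $\kappa$ be the diagonal matrix whose entry $\kappa_t$ is the weight of $z_t\to y_t$. Let $\alpha\in\mathbb X_\Gamma$ be the matrix whose entry $\alpha_{tt'}$ is the weight of the edge from $z_t$ to the tap of $t'$. This subsection and the next establish the following result.

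**Proposition 5.** *Let $(G,w)$ be an alternating ring.*

1. *If $A$ is $w$-feasible, then $\kappa$ is invertible, and $X=\kappa^{-1}\mu\alpha$ satisfies $\Delta_X(\sigma)>1$ for all $\sigma\in\Sigma$.*
2. *Suppose that for every family of numbers $\tau(\sigma)>1$, $\sigma\in\Sigma$, some $X\in\mathbb X_\Gamma$ satisfies $\Delta_X(\sigma)=\tau(\sigma)$ for all $\sigma\in\Sigma$. Then $w\in W^\pm$.*

We first solve the equation $A^\top w=0$, using its interpretation as graph balancing from [1].

**Lemma 6.** *A matrix $A\in\mathbb A^\pm_G$ satisfies $A^\top w=0$ if and only if there is $b\in\mathbb R$ such that $Mw_ia_{ij}=b$ on all forward edges and $Mw_ia_{ij}=-b$ on all backward edges.*

*Proof.* Regard $Mw_ia_{ij}$ as a flow on $i\to j$. The equation $A^\top w=0$ says that inflow equals outflow at each vertex. Relay edges carry no flow, because relays have weight zero. The other edges form a single cycle when orientations are ignored, and this cycle traverses the forward edges along their direction and the backward edges against it. The balanced flows are the multiples of the unit flow around this cycle. ∎

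We call such a matrix *normalized* if $b=1$. Its weights on the relay edges are arbitrary.

Let $S$ be the cyclic shift, $(Sx)_t=x_{t-1}$. Let $\Lambda$ be the coefficient of $s^{D}$ in $s^2\mu PQ$, which is an invertible diagonal matrix. Put
$$\nu:=\big(\mu+P'(0)-SQ'(0)\big)\mathbf 1 .$$
Then $\nu_t=\mu_t+L_t+\sum_i1/\rho_{t-1,i}$, so $\mathbf 1^\top\nu=M$. For a diagonal matrix $\kappa$ and $\alpha\in\mathbb X_\Gamma$, consider the following conditions on a real $k\times k$ polynomial matrix $F$:

- **(F1)** $F(s)-s^D\Lambda$ has degree less than $D$;
- **(F2)** $F(0)=\kappa(I-S)$ and $F'(0)\mathbf 1=\kappa\nu$;
- **(F3)** $F(-1)=-\kappa SQ(-1)$;
- **(F4)** $F(\rho)e_t=P_t(\rho)\big(\kappa-\rho R_t(\rho)\mu\alpha\big)e_t$ for every stage $t$ and every pole $\rho$ of $t$.

**Lemma 7.** *For each normalized $A$, there is a matrix $F$ satisfying (F1)–(F4), with the $\kappa$ and $\alpha$ of $A$, such that*
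$$\det(sI-A)=\det F(s)/\det\Lambda. \tag{5}$$
*Conversely, if $F$ satisfies (F1)–(F4) for some diagonal $\kappa$ and some $\alpha\in\mathbb X_\Gamma$, then (5) holds for some normalized $A$.*

*Proof.* We work over the field $\mathbb R(s)$. The rows of $(sI-A)x=0$ at the vertices other than the relays read
$$x_{f_{t,i-1}}=(1+s)x_{f_{t,i}},\qquad x_{g_{t,i-1}}=\Big(1-\frac s{\rho_{t,i}}\Big)x_{g_{t,i}},\qquad s\mu_tx_{y_t}=x_{f_{t-1,L_{t-1}}}-x_{g_{t,K_t}}.$$
Write $x_{z_t}=P_tQ_t\pi_t$. Then the entry of $x$ at the tap of stage $t$ is $P_tR_t\pi_t$, and
$$x_{f_{t,i}}=(1+s)^{L_t-i}Q_t\pi_t,\qquad s\mu_tx_{y_t}=Q_{t-1}\pi_{t-1}-P_t\pi_t .$$
Define
$$C_{tt'}(s):=\sum_{i=0}^{L_{t'}-1}a_{z_t,f_{t',i}}\,(1+s)^{L_{t'}-1-i},$$
where for $t'=t$ the term $i=0$ involves a diagonal entry of $A$. The relay entries of $(sI-A)x$ then form the vector $(s\mu)^{-1}F\pi$, where
$$F=s^2\mu PQ+\kappa(P-SQ)-s\mu\alpha PR-s(1+s)\mu CQ. \tag{6}$$
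Normalized matrices correspond bijectively to triples $(\kappa,\alpha,C)$ such that column $t$ of $C$ has degree less than $L_t$ and the relay rows of $A$ sum to zero, that is,
$$\big(\kappa+\alpha+C(0)\big)\mathbf 1=0. \tag{7}$$

Deleting the relays leaves an acyclic digraph. The corresponding block of $sI-A$ is therefore triangular after reordering, and its determinant is a nonzero constant times $s^k\det(PQ)$. By the computation above, its Schur complement is $(s\mu)^{-1}F(PQ)^{-1}$. Hence $\det(sI-A)$ is a constant multiple of $\det F$. Formula (6) gives (F1), and comparing leading coefficients proves (5).

Evaluating (6) gives (F3), (F4) and the first half of (F2). Differentiating it gives
$$F'(0)\mathbf 1=\kappa\nu-\mu\big(\kappa+\alpha+C(0)\big)\mathbf 1,$$
so the second half of (F2) is equivalent to (7).

Conversely, let $F$ satisfy (F1)–(F4), and subtract the right-hand side of (6) with $C=0$. Column $t$ of the difference has degree less than $D$. It vanishes at $0$, at $-1$ and at the $K_t$ distinct positive roots of $Q_t$. It is thus $s(1+s)Q_t$ times a polynomial vector of degree less than $L_t$. So $F$ has the form (6), and (7) follows from (F2). ∎

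We next compute the determinants that (F2)–(F4) prescribe. If $F(0)\mathbf 1=0$, let $\tilde F$ be obtained from $F$ by replacing its first column by $F(s)\mathbf 1/s$. Then $\det\tilde F=\det F/s$, and (F2) says that $\tilde F(0)$ equals
$$\tilde F_0:=\kappa\,[\,\nu,\ (I-S)e_2,\ \dots,\ (I-S)e_k\,].$$
Adding the other rows of the bracketed matrix to the first turns that row into $(M,0,\dots,0)$. The lower right block is triangular with unit diagonal. Thus
$$\det\tilde F_0=M\det\kappa. \tag{8}$$
Let $F_{-1}$ be the matrix in (F3). Since $\det S=(-1)^{k-1}$,
$$\det F_{-1}=-\det\kappa\,\det Q(-1). \tag{9}$$
A test $\sigma$ is a pole of every stage, so (F4) prescribes all of $F(\sigma)$. If $\kappa$ is invertible and $X=\kappa^{-1}\mu\alpha$, the prescribed value is $F_\sigma:=\kappa(I-\sigma XR(\sigma))P(\sigma)$, and
$$\det F_\sigma=\det\kappa\,\det P(\sigma)\,\Delta_X(\sigma). \tag{10}$$

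*Proof of Proposition 5, part 1.* Let $A$ be $w$-feasible, and let $b$ be as in Lemma 6. If $b=0$, then $A$ has rank at most $k<n-1$, which is impossible. So $A/b$ is normalized, and $\chi_{A/b}(s)$ is a nonzero multiple of $\chi_A(bs)$.

Apply Lemma 7 to $A/b$. Since $\chi_A(0)\ne0$, equation (8) shows that $\kappa$ is invertible. The matrix $X$ is the same for $A$ and $A/b$. From (8)–(10),
$$\frac{\chi_A(-b)}{\chi_A(0)}=\frac{\det Q(-1)}{M},\qquad \frac{\chi_A(b\sigma)}{\chi_A(0)}=\frac{\det P(\sigma)}{\sigma M}\,\Delta_X(\sigma).$$
The first ratio is less than one by (4), so $b>0$ by (2). The second ratio therefore exceeds one, and (4) gives $\Delta_X(\sigma)>1$. ∎

### B. On Interpolation

In the converse direction, the entries of $X$ may be doubly exponentially large. The following lemma is useful because its degree bound does not depend on the size of the data. Its proof is in the Appendix.

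**Lemma 8.** *Let $\lambda_1,\dots,\lambda_r$ be distinct real numbers, and let $H_1,\dots,H_r$ be invertible real $k\times k$ matrices. Let $\theta$ be a real polynomial with $\theta(\lambda_j)=\det H_j$ for all $j$. Then there is a real polynomial matrix $H$ with*
$$H(\lambda_j)=H_j\ \text{ for all } j,\qquad \det H=\theta,\qquad \deg H\le 2k^2r(r-1)+\deg\theta .$$

*Proof of Proposition 5, part 2.* By (4), there is $s_0>1$ with $1-1/s_0=2^{n-2}\det Q(-1)/M$. The Hurwitz polynomial
$$\chi(s):=(s+2)^{n-2}(s+s_0)$$
then satisfies $\chi(-1)/\chi(0)=\det Q(-1)/M$. We construct a normalized $A$ with $\chi_A=\chi$. Such a matrix is $w$-feasible.

By (2) and (4), the numbers
$$\tau(\sigma):=\frac{\sigma M}{\det P(\sigma)}\cdot\frac{\chi(\sigma)}{\chi(0)}$$
exceed one. Choose $X\in\mathbb X_\Gamma$ with $\Delta_X=\tau$ on $\Sigma$. Choose a diagonal $\kappa$ with $M\det\kappa=\chi(0)\det\Lambda$, and put $\alpha=\mu^{-1}\kappa X$. By (9) and (10),
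$$\det F_s=s\,\chi(s)\det\Lambda \tag{11}$$
for $s=-1$ and for $s\in\Sigma$.

If $s$ is a private pole of stage $t$, then (F4) prescribes only column $t$ of $F(s)$. This column is nonzero, since $\alpha_{tt}=0$ and so its entry $t$ is $\kappa_tP_t(s)$. As $k\ge2$, we can complete it to a matrix $F_s$ satisfying (11).

For each of these points $s$, let $\tilde F_s$ be $F_s$ with its first column replaced by $F_s\mathbf 1/s$. Including $\tilde F_0$, we now have matrices at $r-1$ real points, and by (8) and (11) they all satisfy
$$\det\tilde F_s=\chi(s)\det\Lambda\ne0 .$$

We treat (F1) as one more interpolation condition, at $s=\infty$. Put
$$\lambda=\frac1{s+2},\qquad Z(\lambda)=\operatorname{diag}(\lambda^{D-1},\lambda^D,\dots,\lambda^D),\qquad\theta(\lambda)=\big(1+(s_0-2)\lambda\big)\det\Lambda .$$
Since $\det Z=\lambda^{n-1}$, we have $\theta(\lambda)=\chi(s)\det\Lambda\det Z(\lambda)$. Prescribe the value $\tilde F_sZ(\lambda)$ at each of the $r-1$ points, and the value $[\Lambda\mathbf 1,\Lambda e_2,\dots,\Lambda e_k]$ at $\lambda=0$. In each case the determinant is $\theta(\lambda)\neq 0$. Lemma 8 gives an interpolant $H$ with $\det H=\theta$ and
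$$\deg H\le2k^2r(r-1)+1\le D-1 .$$

Hence $\tilde F(s):=H(\lambda)Z(\lambda)^{-1}$ is a polynomial matrix in $s$. It takes the values $\tilde F_s$ and has determinant $\chi\det\Lambda$. Its first column has leading term $s^{D-1}\Lambda\mathbf 1$, and for $t\ge2$ its column $t$ has leading term $s^D\Lambda e_t$.

Let $F$ have the same columns $t\geq2$ as $\tilde F$, and first column $s\tilde Fe_1-\sum_{t\ge2}\tilde Fe_t$. Then $F\mathbf 1=s\tilde Fe_1$. The leading terms give (F1), the value $\tilde F_0$ gives (F2), and the other values give (F3) and (F4). Since $\det F=s\chi\det\Lambda$, Lemma 7 yields the required matrix $A$. ∎

### C. On Polynomial Inequalities

We now choose the data of the ring. Let $\varphi_1,\dots,\varphi_l$ be real polynomials in $(u,\xi)$, where $l\ge1$ and $\xi$ is a vector of real unknowns. Put
$$U=\{u\in(0,1)^d\mid\text{there is }\xi\text{ with }\varphi_1(u,\xi)>0,\dots,\varphi_l(u,\xi)>0\}. \tag{12}$$
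We allow $d=0$. The cube is then a point, and it belongs to $U$ exactly when the system is solvable.

**Proposition 9.** *There are alternating rings $(G,w(u))$, $u\in(0,1)^d$, with a common digraph and with $w(u)$ of the form (3), such that $w(u)\in W^\pm$ if and only if $u\in U$. If the $\varphi_i$ have rational coefficients and degrees bounded by a constant, then $w^0$ and $\epsilon$ are rational, and $G,w^0,\epsilon$ can be computed in polynomial time.*

We first put the inequalities in a normal form.

**Lemma 10.** *There are polynomials $\Phi_1=1,\Phi_2,\dots,\Phi_m$ in variables $x_1,\dots,x_N$, where $N\ge\max(d,2)$, with coefficients depending on $u$, that have the following properties for $u\in(0,1)^d$.*

1. *Every variable occurs. Every monomial is squarefree and contains at most one of $x_1,\dots,x_d$. Its coefficient is an affine function of $u_i$ if it contains $x_i$ with $i\le d$, and is constant otherwise.*
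2. *If $\Phi_a(u,x)>0$ for some $x$ and all $a$, then $u\in U$.*
3. *If $u\in U$, then $(\Phi_2,\dots,\Phi_m)(u,\cdot)$ takes every value in $(0,\infty)^{m-1}$.*

*Proof.* We transform the system in three steps, each of which preserves solvability for every $u$.

First write each unknown $\xi_i$ as a difference of two positive unknowns. Let $\zeta$ list $u_1,\dots,u_d$, followed by these unknowns. Let $\bar d\geq1$ bound the degrees. For each $i$ and $1\le p\le\bar d$, introduce two new unknowns subject to
$$0<\underline\zeta_{i,p}<\zeta_i<\overline\zeta_{i,p}.$$
Expand each $\varphi_j$ in $\zeta$. In monomials with positive coefficient, replace each power $\zeta_i^p$ by $\underline\zeta_{i,1}\cdots\underline\zeta_{i,p}$. In monomials with negative coefficient, use the $\overline\zeta_{i,p}$ in the same way. The new polynomial has squarefree monomials and does not involve $u$. It is at most $\varphi_j$, and it tends to $\varphi_j$ as the new unknowns tend to the $\zeta_i$. So it can replace $\varphi_j$.

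Second, $u_i$ now occurs only in the inequalities $u_i-\underline\zeta_{i,p}>0$ and $\overline\zeta_{i,p}-u_i>0$. Multiply these by a new unknown $x_i$, and add the inequality $x_i>0$.

Third, replace each inequality $\Psi>0$ of the resulting system by
$$x'x'''>0,\qquad x''x'''>0,\qquad x'x''\Psi>0,$$
using three fresh unknowns each time. These inequalities imply $\Psi>0$. Conversely, if $\Psi>0$, their left-hand sides take any given positive values $\beta',\beta'',\beta'''$ at
$$x'''=\sqrt{\beta'\beta''\Psi/\beta'''},\qquad x'=\beta'/x''',\qquad x''=\beta''/x'''.$$
Let $\Phi_2,\dots,\Phi_m$ be all these left-hand sides, and let $x_{d+1},\dots,x_N$ be all the unknowns other than $x_1,\dots,x_d$. ∎

*Proof of Proposition 9.* Put $q_i=i+u_i$ for $i\le d$.

*The tests.* For distinct $\sigma,\sigma'$, every affine function of $u_i$ is a linear combination of $1-q_i\sigma$ and $1-q_i\sigma'$. Go through the monomials of all the $\Phi_a$, handing out the integers $2,3,\dots$ in turn. A monomial receives two integers if it contains one of $x_1,\dots,x_d$, and one otherwise. After discarding zero terms, we obtain
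$$\Phi_a(u,x)=\sum_{j\in J_a}c_j\prod_{i\in I_j}x_i\prod_{i\in I_j,\ i\le d}(1-q_i\sigma_j). \tag{13}$$
Here the index sets $J_a$ are disjoint, the $c_j$ are nonzero constants, and the $\sigma_j$ are distinct integers. Let $\sigma_1',\dots,\sigma_m'$ be the next $m$ integers. The set $\Sigma$ consists of the $\sigma_j$ and the $\sigma'_a$.

*The stages.* We use *hubs* $h_1,\dots,h_N$, *switches* $v_{i,0}$ and $v_{i,1}$ for $i\le N$, and one *slack stage* $p_j$ for each term in (13). The hub $h_1$ is stage 1, and we put $h_{N+1}=h_1$. The edges of $\Gamma$ are
$$h_i\to v_{i,0}\to h_{i+1},\qquad h_i\to v_{i,1}\to h_{i+1},\qquad h_1\to p_j\to h_1 .$$
The remaining data are as follows.

| Stage $t$ | $T_t$ | Private poles |
|---|---|---|
| $h_i$ | $\Sigma$ | chosen below if $i=2$, none otherwise |
| $v_{i,0}$ | $\{\sigma_j : i\notin I_j\}$ | none |
| $v_{i,1}$ | $\{\sigma_j : i\in I_j\}$ | $1/q_i$ if $i\le d$, none otherwise |
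| $p_j$, for $j\in J_a$ | $\{\sigma_j,\sigma'_a\}$ | chosen below |

The sets $T_t$ are nonempty, because $\Phi_1=1$ and every variable occurs. The poles $1/q_i$ are distinct and less than one. All other poles will exceed one and be independent of $u$.

For $X\in\mathbb X_\Gamma$, let $\gamma_{i,0}$, $\gamma_{i,1}$ and $\gamma'_j$ be the products of the two entries of $X$ on the edges at $v_{i,0}$, $v_{i,1}$ and $p_j$, respectively. These products can be chosen independently and arbitrarily. Every cycle of $\Gamma$ passes through $h_1$. Hence $\Delta_X(\sigma)$ is one minus the sum of the weights of the cycles in $\sigma XR(\sigma)$:
$$\Delta_X(\sigma)-1=-\sigma^{2N}R_{h_2}(\sigma)\prod_{i=1}^N\big(\gamma_{i,0}R_{v_{i,0}}(\sigma)+\gamma_{i,1}R_{v_{i,1}}(\sigma)\big)-\sigma^2\sum_j\gamma_j'R_{p_j}(\sigma). \tag{14}$$
The first term on the right vanishes at each $\sigma'_a$. At $\sigma_j$, exactly one switch contributes for each $i$, and this term equals $\omega_jc_j\psi_j$, where
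$$\psi_j:=\prod_{i\in I_j}\gamma_{i,1}\prod_{i\notin I_j}\gamma_{i,0}\prod_{i\in I_j,\ i\le d}(1-q_i\sigma_j)$$
and $\omega_j\ne0$ depends on neither $X$ nor $u$.

*The private poles.* Giving $h_2$ the pole $\sigma_j-\frac12$ changes the sign of $R_{h_2}$ at $\sigma_j$ and at no smaller test. Going through the $\sigma_j$ in increasing order, we can therefore make every $\omega_j$ positive.

With the $\omega_j$ now fixed, we choose the private poles of $p_j$, for $j\in J_a$, so that
$$\frac{R_{p_j}(\sigma'_a)}{R_{p_j}(\sigma_j)}=-\frac{\sigma_j^2}{(\sigma_a')^2\,\omega_j}. \tag{15}$$
For any $\beta>0$, the pole $(\sigma'_a+\beta\sigma_j)/(1+\beta)$ lies between the two tests and multiplies the left-hand side by $-\beta$. Let $\varrho\ne0$ be the total factor that is needed. If $\varrho>0$, use two poles with factors $-\beta$ and $-\varrho/\beta$. If $\varrho<0$, use three poles with factors $-\beta$, $-2\beta$ and $\varrho/(2\beta^2)$.

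The new poles must differ from each other, from the tests, and from the poles chosen earlier. Each such requirement excludes at most one value of $\beta>0$, and we take the least admissible positive integer.

Put $\eta_j=\sigma_j^2R_{p_j}(\sigma_j)\gamma_j'/\omega_j$. Then (14) and (15) give
$$\Delta_X(\sigma_j)-1=\omega_j(c_j\psi_j-\eta_j),\qquad \Delta_X(\sigma_a')-1=\sum_{j\in J_a}\eta_j. \tag{16}$$

Take $B=\max(d+1,\max\Sigma)$. The digraph $G$ and the number $M$ do not depend on $u$. The only entries of $Mw$ that vary are $q_1,\dots,q_d$ and $\mu_1$. After renumbering the vertices, $w(u)$ has the form (3) with $\epsilon=1/M$.

*Feasibility implies $u\in U$.* Let $A$ be $w(u)$-feasible, and let $X$ be given by part 1 of Proposition 5. By (16),
$$\sum_{j\in J_a}c_j\psi_j>\sum_{j\in J_a}\eta_j>0\qquad\text{for all }a .$$
For $a=1$, this says that $\bar\gamma:=\prod_i\gamma_{i,0}$ is positive. We can thus define
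$$x_i:=\gamma_{i,1}/\gamma_{i,0}. \tag{17}$$
By (13), we have $\sum_{j\in J_a}c_j\psi_j=\bar\gamma\,\Phi_a(u,x)$. Hence $\Phi_a(u,x)>0$ for all $a$, and $u\in U$.

*Membership in $U$ implies feasibility.* Let $u\in U$, and let numbers $\tau(\sigma)>1$ be given. Put
$$\beta_a:=\tau(\sigma'_a)-1+\sum_{j\in J_a}\frac{\tau(\sigma_j)-1}{\omega_j}>0 .$$
By Lemma 10, there is $x$ with $\Phi_a(u,x)=\beta_a/\beta_1$ for all $a$. Choose $X$ so that
$$\prod_i\gamma_{i,0}=\beta_1,\qquad\gamma_{i,1}=x_i\gamma_{i,0},\qquad\eta_j=c_j\psi_j-\frac{\tau(\sigma_j)-1}{\omega_j}.$$
Then $\sum_{j\in J_a}c_j\psi_j=\beta_a$, and (16) gives $\Delta_X=\tau$ on $\Sigma$. Part 2 of Proposition 5 shows that $w(u)\in W^\pm$.

*Size.* For rational polynomials of bounded degree, the expansions (13) are computed in polynomial time. Each $\omega_j$ is a product of polynomially many rationals of polynomial bit size. The private poles of $p_j$ are obtained from $\omega_j$, the tests and a polynomially bounded integer $\beta$, so they too are rationals of polynomial bit size. Finally, $n=2k^3r^2$ is polynomially bounded, and $M$ has $O(n\log(2B+2))$ bits. ∎

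### D. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Statement 2 implies statement 1 by Proposition 1. Conversely, let $U$ be open and semialgebraic. By the finiteness theorem [12, Theorem 2.7.2], it can be written as
$$U=\bigcup_a\bigcap_i\{u\mid\varphi_{ai}(u)>0\}$$
with finitely many polynomials $\varphi_{ai}$. Put
$$\varphi(u,\xi):=1-\prod_a\sum_i\big(\xi_{ai}^2\varphi_{ai}(u)-1\big)^2 .$$
If $\varphi(u,\xi)>0$, then one of the sums is less than one, so $u\in U$. If $u\in U$, then one of the sums vanishes for a suitable $\xi$, and $\varphi(u,\xi)=1$. Thus $U$ has the form (12), and Proposition 9 applies. The support of every $w(u)$ is the set of vertices other than the relays. ∎

*Proof of Theorem 3.* By Lyapunov's theorem, $w\in W^\pm$ if and only if there are $A\in\mathbb A_G^\pm$ and a real square matrix $Y$ with
$$A^\top w=0,\qquad (A-\mathbf 1w^\top)^\top Y^\top Y+Y^\top Y(A-\mathbf 1w^\top)=-I .$$
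So the problem lies in $\exists\mathbb R$.

It is $\exists\mathbb R$-hard to decide whether points can be placed in the plane so that each triple has a prescribed nonzero orientation ([10], [13]; see [14] for an exposition). This is a system of strict quadratic inequalities with integer coefficients. Proposition 9 with $d=0$ reduces it in polynomial time to feasibility for an alternating ring. ∎

## IV. Convergence Rates of $w$-Feasible Dynamics

We now compare the speed of the implementations in the two models. The first bound is the usual Dirichlet form estimate.

*Proof of Theorem 4, part 1.* By [1], the set $V_w$ is relevant. For each edge of the subgraph it induces, choose a cycle of that subgraph through the edge. Let $b_{ij}\ge1$ count the chosen cycles that contain $i\to j$, and set $a_{ij}=b_{ij}/w_i$ on these edges. Each vertex outside $V_w$ puts weight one on the first edge of a shortest path to $V_w$. All other edges have weight zero. Then $A^\top w=0$ and $\max|a_{ij}|\le n^2/w_{\min}$.

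The matrix $A$ is block triangular, and the vertices outside $V_w$ contribute only the eigenvalue $-1$. Any other root $\lambda$ of $\chi_A$ is an eigenvalue of the block on $V_w$, with an eigenvector $x$ satisfying $\sum w_ix_i=0$. Since the $b_{ij}$ are balanced,
$$-\operatorname{Re}\lambda\sum_iw_i|x_i|^2=\frac12\sum_{i\to j}b_{ij}|x_i-x_j|^2\ge\frac1{2n}\max_{i,j}|x_i-x_j|^2\ge\frac1{2n}\sum_iw_i|x_i|^2 .$$
The first inequality is the Cauchy–Schwarz inequality along a path. The second follows from $x_i=\sum_jw_j(x_i-x_j)$. Thus $-\operatorname{Re}\lambda\ge1/(2n)$, which proves the claim. ∎

For part 2 we use the familiar device of repeated squaring. We also need Elsner's theorem [15]: for $n\times n$ matrices $Y$ and $Y'$, every eigenvalue of $Y'$ lies within distance
$$(\|Y\|+\|Y'\|)^{1-1/n}\,\|Y-Y'\|^{1/n}$$
of an eigenvalue of $Y$, where $\|\cdot\|$ is the spectral norm.

*Proof of Theorem 4, part 2.* Apply Proposition 9 with $d=0$ to the solvable system
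$$\xi_0>2,\qquad \xi_i>\xi_{i-1}^2\quad(1\le i\le l).$$
We obtain an alternating ring with a rational $w\in W^\pm$. For large $l$, its size satisfies $l\le n\le l^{C}$, where $C$ is an absolute constant. Since $d=0$, the tests are consecutive integers, so $B=|\Sigma|+1\le n$. Hence $w_{\min}\ge1/(BM)\ge2^{-n^2}$ for large $l$.

Every solution of the system has $\xi_l>2^{2^l}$. In Lemma 10, the unknown $\xi_l$ is a difference of two positive coordinates of $x$. So for every $w$-feasible matrix, one of the numbers (17) exceeds $2^{2^l}$. Since $X=\kappa^{-1}\mu\alpha$ and $\mu_t=1$ at the switches, these numbers are
$$x_i=\frac{\alpha_{h_i,v_{i,1}}\;\alpha_{v_{i,1},h_{i+1}}\;\kappa_{v_{i,0}}}{\alpha_{h_i,v_{i,0}}\;\alpha_{v_{i,0},h_{i+1}}\;\kappa_{v_{i,1}}}.$$
Consequently, if the weights of a $w$-feasible matrix on the relay edges lie in $[-1,1]$ and are integer multiples of $\delta>0$, then
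$$\delta^{-3}>2^{2^l}. \tag{18}$$

Now let $A$ be any $w$-feasible matrix, scaled so that $\max|a_{ij}|=1$. Put
$$\varrho=\min(\operatorname{rate}(A),1),\qquad\delta=n^{-3}\big(\varrho/(6n)\big)^n .$$
Round the number $b$ of Lemma 6 and the weights of the relay edges toward zero, to multiples of $\delta$. This defines $A'\in\mathbb A_G^\pm$ with $A'^\top w=0$. Each off-diagonal entry changes by at most $B\delta$, and each diagonal entry by at most $nB\delta$. Thus
$$\|A-A'\|\le n^3\delta=\big(\varrho/(6n)\big)^n .$$

The matrix $A-\mathbf 1w^\top$ has norm at most $2n$, and its eigenvalues have real parts at most $-\varrho$. By Elsner's theorem, each eigenvalue of $A'-\mathbf 1w^\top$ lies within $5n\cdot\varrho/(6n)<\varrho$ of one of them. Hence $A'$ is $w$-feasible, and (18) gives
$$\varrho<6n^{1+3/n}\,2^{-2^l/(3n)} .$$
For large $l$, the right-hand side is at most $2^{-2^{\sqrt l}}$. Since $\sqrt l\ge n^{1/(2C)}$, the claim holds with $c=1/(2C)$. ∎

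## V. Conclusions

We have examined how far the characterization of feasible objective maps in [1] extends to interaction weights of arbitrary sign. It is unchanged in the interior of the simplex. On the boundary, sections of the feasible set realize exactly the open semialgebraic sets (Theorem 2). Feasibility is $\exists\mathbb R$-complete (Theorem 3), and some feasible objective maps admit only doubly exponentially slow implementations (Theorem 4).

The construction uses an unbounded number of agents of weight zero, and positive weights of exponentially different sizes. It does not settle the complexity when the number of agents of weight zero is fixed, or when $w$ is uniform on its support. Nor does it describe the feasible vectors that have entries of both signs and no zero entry.

## Appendix

We prove Lemma 8 by the classical method of lifting elementary matrices.

*Proof of Lemma 8.* A *transvection* is a matrix $I+ce_ie_{i'}^\top$ with $i\ne i'$. Multiplying by it on the left adds a multiple of one row to another.

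Every real $k\times k$ matrix of determinant one is a product of at most $2k^2$ transvections. To see this, treat the first $k-1$ columns in order. In column $i$, at most two row additions among rows $i,\dots,k$ make the diagonal entry equal to one, and $k-1$ more clear the rest of the column. The last diagonal entry is then one, and $k-1$ row additions clear the last column. Inverting these operations gives the factorization.

Factor each matrix $H_j\operatorname{diag}(1/\det H_j,1,\dots,1)$ in this way. Let $\ell_j$ be the Lagrange polynomial of degree $r-1$ that equals one at $\lambda_j$ and zero at the other points. In the factorization for $H_j$, replace each coefficient $c$ by $c\,\ell_j(\lambda)$, and call the product $U_j(\lambda)$. Then
$$\det U_j=1,\qquad\deg U_j\le2k^2(r-1),\qquad U_j(\lambda_i)=I\quad(i\ne j),$$
and $U_j(\lambda_j)$ is the matrix that was factored. Therefore
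$$H:=U_1\cdots U_r\operatorname{diag}(\theta,1,\dots,1)$$
has the required properties. ∎
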